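# Solving the Softmax: Exact Cross-Entropy Dynamics from Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy (CE) gradient flow in the unconstrained features model reduces to an ODE for singular values under Hadamard initialization. That ODE is coupled, and the reduction does not apply to random initialization. We solve the dynamics from Gaussian initialization of any fixed scale, in the limit of many classes $K$, and obtain two closed-form laws. With weight decay, and at all widths $d$ from linear to nearly quadratic in $K$, the Gram matrix of the classifier is an explicit rational function of one Wishart matrix, and neural collapse develops on the time scale $K/\log K$. Without weight decay, and for $K^{5/3+\delta}\le d\le K^{2-\delta}$, the correlations between classes follow an entrywise water-filling law in the variable $(\sqrt d/K)\log\log t$. Halving the distance to the simplex then takes time $\exp\exp((\tau_*+o(1))K/\sqrt d)$, with an explicit constant $\tau_*\approx0.53$. The same curve governs Hadamard initialization with random singular values.

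## 1 Introduction

### 1.1 Motivation

In neural collapse (NC) [1], the features of each class concentrate at their mean, and the class means and classifier form a simplex equiangular tight frame (ETF). In the unconstrained features model (UFM) [2, 3], this geometry minimizes the regularized CE loss [4] and maximizes the margin [5]. Such results identify where training should end. They leave a basic question open: *along what path, and on what time scale, does a randomly initialized model approach the simplex?*

For squared loss, Saxe et al. [6] answered questions of this kind by solving the dynamics from spectral initialization. Garrod, Keating and Thrampoulidis [7] found a counterpart for CE. They showed that the Sylvester–Hadamard basis diagonalizes the softmax, and that a Kullback–Leibler (KL) divergence from NC decreases along the resulting ODE. Their ODE does not decouple, and their analysis of Gaussian initialization stops while the logits are still infinitesimal. In their experiments, increasing $K$ both slows convergence and worsens the agreement between Hadamard and Gaussian initialization.

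### 1.2 Contributions

We show that for large $K$ the dynamics from Gaussian initialization can be solved.

**A spectral law under weight decay.** The normalized Gram matrix is asymptotically proportional to $\mathcal W(I+y\mathcal W)^{-1}$, where $\mathcal W$ is a Wishart matrix fixed by the initialization and $y(t)$ solves a scalar equation (Theorem 1). For $d\ge K$ proportional to $K$, this describes the passage from a Marchenko–Pastur spectrum to the ETF.

**An entrywise law for the implicit bias.** Without weight decay, all correlations between classes rise at a common speed until they meet a descending ceiling. We determine this trajectory, and the time needed for any constant-factor progress toward NC, including the constant in the double exponential (Theorem 2).

**Hadamard initialization gives the same curve.** With random singular values, the KL Lyapunov function of [7] follows the same profile (Theorem 3).

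The main tool replaces the exact symmetry of a Hadamard trajectory by symmetry in distribution. While the gradient stays close to a multiple of the centered label matrix, the trajectory is a Lipschitz function of the initialization. Gaussian concentration then makes it nearly invariant under relabeling, which in turn controls the gradient.

## 2 Background

There are $K$ classes with $n$ samples each, and $c(x)$ is the class of sample $x$. Put $k=K-1$, $S=I_K-\frac1K1_K1_K^T$ and $Y=I_K\otimes1_n^T$. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

**Unconstrained features model.** The parameters are $W\in\mathbb R^{K\times d}$ and $H\in\mathbb R^{d\times Kn}$, and $\bar H\in\mathbb R^{d\times K}$ contains the class means. The CE loss of a logit matrix is
$$\mathcal L(Z)=\sum_x\log\Big(1+\sum_{c\ne c(x)}e^{Z_{cx}-Z_{c(x)x}}\Big).$$
With $P$ the columnwise softmax, gradient flow on $\mathcal L(WH)+\frac\lambda2(|W|^2+|H|^2)$ is
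$$\dot W=(Y-P(WH))H^T-\lambda W,\qquad \dot H=W^T(Y-P(WH))-\lambda H.\tag{1}$$

**Gaussian initialization.** The entries of $W(0)$ and $H(0)$ are independent $N(0,\epsilon^2/d)$. Then
$$X=\frac{\sqrt d}{\sqrt2\,\epsilon}\big(W(0)+\sqrt n\,\bar H(0)^T\big)$$
is a standard Gaussian $K\times d$ matrix. It is the component amplified at the start of training [7, Theorem 8]. For distinct rows $X_c,X_{c'}$, put $\xi_{cc'}=X_c\cdot X_{c'}/\sqrt d$.

**Distance to neural collapse.** For $B\in\mathbb R^{K\times d}$, define
$$\mathcal G(B)=\frac{k\,SBB^TS}{|SB|^2},\qquad \Delta(t)=\frac{|\mathcal G(W(t))-S|}{\sqrt k}.$$
The centered rows of $B$ form a simplex ETF exactly when $\mathcal G(B)=S$. We use the scales
$$\eta=\sqrt{K/d},\qquad R=K/\sqrt d,\qquad \ell=\log K,\qquad\omega=\sqrt{\ell/d}.$$

Throughout, $K\to\infty$ with $n$, $\epsilon>0$, $\lambda$ and $\delta>0$ fixed. Asymptotic statements hold with probability tending to one. In particular, $\Delta(0)=(1+o(1))\eta$.

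## 3 Exact Dynamics with Weight Decay

**Theorem 1.** *Let $0<\lambda<\sqrt n$ and $\delta K\le d\le K^{2-\delta}$. Put $\mathcal W=\mathcal G(X)$, and define $y=y(t)\ge0$ by*
$$\frac1k\log\det(I+y\mathcal W)=\tau,\qquad \tau=\frac{2\lambda t\log K}{K}.$$
*Uniformly over $t\ge\log^2K$ with $\tau$ bounded,*
$$\left\|\mathcal G(W(t))-\frac{k\,\mathcal W(I+y\mathcal W)^{-1}}{\operatorname{tr}\big[\mathcal W(I+y\mathcal W)^{-1}\big]}\right\|=o(\eta).\tag{2}$$
*The same holds for $\mathcal G(\bar H(t)^T)$. Moreover, $|H-n^{-1/2}W^TSY|=o(|H|)$.*

The proof is in Section 5.3. The last assertion says that the features have collapsed onto the centered classifier, so (2) describes the whole remaining geometry.

**Frozen singular vectors.** The limiting trajectory keeps the eigenvectors of $\mathcal W$. Up to normalization, it sends an eigenvalue $a$ to $a/(1+ya)$. These are the sigmoidal curves of [6] under a common change of time. For CE, such curves were obtained in [7, Theorem 5] for small logits and Hadamard initialization. Here the correct-class logits are about $\log K$ and the basis is random.

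**Time to collapse.** If $d\ge2K$, the nonzero eigenvalues of $\mathcal W$ are bounded above and below, and (2) gives $\|\mathcal G(W)-S\|\lesssim(e^{-\tau}+o(1))\eta$. If $d/K\to\infty$, it gives $\Delta(t)/\Delta(0)\to e^{-\tau}$.

## 4 Exact Dynamics of the Implicit Bias

### 4.1 The Water-Filling Law

Let $\xi$ be a standard Gaussian. For $\tau>0$, define $q(\tau)$, $e_\tau$ and $\rho(\tau)\ge0$ by
$$\mathbb E(\xi-q(\tau))_+=\tau,\qquad e_\tau(\xi)=\min(\xi,q(\tau))+\tau,\qquad\rho(\tau)^2=\mathbb E\,e_\tau(\xi)^2.$$
The variable $e_\tau(\xi)$ has mean zero. It rises at unit speed until it reaches the ceiling $q+\tau=\mathbb E(q-\xi)_+$, which decreases to zero. Since $q'=-1/\mathbb P(\xi>q)$,
$$(\rho^2)'=-2(q+\tau).\tag{3}$$
Thus $\rho$ decreases strictly from $\rho(0)=1$ to $0$.

**Theorem 2.** *Let $\lambda=0$ and $K^{5/3+\delta}\le d\le K^{2-\delta}$. Let $E_\tau$ have zero diagonal and off-diagonal entries $e_\tau(\xi_{cc'})/\sqrt d$. At time $t=\exp\exp(\tau K/\sqrt d)$, uniformly for $\tau$ in compact subsets of $(0,\infty)$,*
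$$|\mathcal G(W(t))-S-E_\tau|=o(|E_\tau|),\qquad\frac{\Delta(t)}{\Delta(0)}=\rho(\tau)+o(1).$$
*The first estimate also holds for $\mathcal G(\bar H(t)^T)$. For fixed $\beta\in(0,1)$, the first time $t_\beta$ at which $\Delta(t)\le\beta\Delta(0)$ satisfies*
$$\log\log t_\beta=\big(\rho^{-1}(\beta)+o(1)\big)\frac K{\sqrt d}.$$

The proof is in Section 5.4. At these widths $\Delta(0)$ is already small, because random vectors are nearly orthogonal. The theorem measures what training adds to this effect.

For example, take $d=K^{7/4}$. Weight decay halves $\Delta$ by time $O(K/\log K)$. Without it, halving takes time $\exp\exp((\tau_*+o(1))K^{1/8})$, where $\tau_*=\rho^{-1}(1/2)\approx0.53$.

### 4.2 Comparison to Hadamard Initialization

Let $K$ be a power of two. Let $\Phi_0$ be the Sylvester–Hadamard matrix with its first row and column removed, and put $\Psi=1_k1_k^T-\Phi_0$. By [7, Section 3.2], the rescaled logit singular values under Hadamard initialization obey
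$$\dot a=a\odot\frac{\Psi e^{-\Psi a}}{1+1_k^Te^{-\Psi a}}.\tag{4}$$
In the next theorem $\eta$ is a free parameter. As in the Gaussian case, it is the relative spread of the initial spectrum, and $R=\eta\sqrt K$.

**Theorem 3.** *Let $a_i(0)=K^{-1}e^{\eta z_i}$, with $z_i$ independent standard Gaussians and $K^{-1/2+\delta}\le\eta\le1/\log K$. For fixed $\tau>0$, at time $t=\exp\exp(\tau\eta\sqrt K)$,*
$$D_{\rm KL}\Big(\tfrac1k1_k\,\Big\|\,\frac{a}{\|a\|_1}\Big)=\frac{\eta^2}2\big(\rho(\tau)^2+o(1)\big).$$

The proof is in Appendix A. Here $R$ can be as large as $\sqrt K/\log K$, which corresponds to nearly linear width.

## 5 Proofs

We use the following standard facts [8]. If $B$ is a standard Gaussian matrix with $O(K)$ rows and $d\ge\delta K$ columns, then $BB^T/d-I$ has entries $O(\omega)$ and operator norm $O(\eta)$. The empirical law of $(\xi_{cc'})_{c'\ne c}$ converges to $N(0,1)$, together with its second moment, uniformly in $c$. The latter follows by conditioning on $X_c$, which makes these variables independent Gaussians.

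### 5.1 Rescaled Dynamics

Put $J=Y^T/\sqrt n$, $G_*=SJ^T$ and $\kappa=\sqrt n\,k$. The columns of $Y-P$ sum to zero, and replacing $W$ by $SW$ leaves $P$ unchanged. Hence $\Theta=\binom{SW}{H^T}$ satisfies
$$\dot\Theta=(M(Y-P)-\lambda)\Theta,\qquad M(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$

Introduce a clock $s$ with $s(0)=0$ and $ds/dt=r$. Unless stated otherwise, $r=\mu/\kappa$, where $\mu=\sum_x(1-P_{c(x)x})$. Define
$$m=\tfrac{\epsilon^2}2e^{2s-2\lambda t},\quad \theta=\binom UV=\frac{\Theta}{\sqrt m},\quad Z=UV^T,\quad G=\frac{Y-P}r,\quad N=G-G_*.$$
The logits are $mZ$. With primes denoting $d/ds$,
$$\theta'=-\Gamma\theta+M(N)\theta,\qquad\Gamma=I-M(G_*).$$
The eigenvalues of $\Gamma$ are $0,1,2$. The projection of $\theta$ onto its kernel is $\binom A{JA}$, where $A=(U+G_*V)/2$ and $A(0)=SX/\sqrt d$. We have
$$A'=\tfrac12(NV+G_*N^TU),\tag{5}$$
$$Z'=NVV^T+UU^TN+D,\qquad D=G_*VV^T+UU^TG_*-2Z.\tag{6}$$

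Let $\mathcal I(s)=\int_0^s\|N\|$ and $\theta^\circ=e^{-s\Gamma}\theta(0)$. While $\mathcal I=O(1)$, Duhamel's formula gives
$$\|\theta\|\lesssim1,\qquad\|\theta-\theta^\circ\|\lesssim\mathcal I,\qquad\|\Gamma\theta(s)\|\lesssim e^{-s}+\int_0^se^{-(s-s')}\|N(s')\|\,ds'.\tag{7}$$

Put $\bar a=|A|^2/k$ and $\Pi B=B-\langle B,G_*\rangle G_*/k$. Note that $\|\Pi B\|\le2\|B\|$. The rows of $U$ and $V$ are $u_c$ and $v_x$, and $z_x=Z_{c(x)x}$. The *margins* are the numbers $z_x-Z_{cx}$ for $c\neq c(x)$. Since the columns of $Z$ sum to zero, the average margin is $\langle G_*,Z\rangle/\kappa$.

Every row index of $\theta$ belongs to a class, so matrix entries are either *same-class* or *cross-class*. We write $\operatorname{osc}$ for maximum minus minimum over samples.

### 5.2 Concentration and Equalization

A *relabeling* permutes the classes and the samples within each class. An entry of a relabeling-invariant matrix depends only on the types of its two indices and on whether they coincide or share a class.

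Fix $C_0$, and put $\hat\theta=\sqrt K\,\Theta/|\Theta|$. Let $\mathcal A_t$ be the event that
$$\exp\int_0^t(\|Y-P\|-\lambda)\le C_0|\Theta(t)|/\sqrt K\qquad\text{and}\qquad\|\hat\theta(t)\|\le C_0.$$

**Lemma 1.** *Let $\Xi$ be a relabeling-equivariant map into matrices indexed by classes and samples. Suppose it is $L$-Lipschitz in Frobenius norm on $\{\|\theta\|\le C_0\}$. For each $t$ there is an invariant matrix $\bar\Xi$ such that, on $\mathcal A_t$:*

- *$\|\Xi(\hat\theta(t))-\bar\Xi\|\lesssim L\eta$, except with probability $e^{-K}$;*
- *all entries of $\Xi(\hat\theta(t))-\bar\Xi$ are $O(L\omega)$, except with probability $K^{-20}$.*

*The constants do not depend on $t$.*

*Proof.* Take two solutions. Write $\partial$ for their difference, a bar for their average, and $B=Y-P$. Then
$$\tfrac d{dt}\partial\Theta=(M(\bar B)-\lambda)\partial\Theta+M(\partial B)\bar\Theta.$$
By convexity of $\mathcal L$, we have $\langle\partial\Theta,M(\partial B)\bar\Theta\rangle=\langle\partial B,\partial(SWH)\rangle\le0$. If both initializations lie in $\mathcal A_t$, Grönwall's inequality gives
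$$|\partial\hat\theta(t)|\le\frac{\sqrt K\,|\partial\Theta(t)|}{\sqrt{|\Theta_1(t)||\Theta_2(t)|}}\le C_0|\partial\Theta(0)|.$$
So for unit vectors $w,w'$, the function $f=w^T\Xi(\hat\theta(t))w'$ is $O(L/\sqrt d)$-Lipschitz on $\mathcal A_t$ in the underlying standard Gaussians. Extend it to the whole space with the same constant. Gaussian concentration [8] gives $\mathbb P(|f-\mathbb Ef|>z)\le2e^{-cdz^2/L^2}$.

Let $p$ be $e^{-K}$ or $K^{-20}$. We may assume $\mathbb P(\mathcal A_t)\ge p$. The tail bound then places $\mathbb E[f\mid\mathcal A_t]$ within $O(L\sqrt{\log(1/p)/d})$ of $\mathbb Ef$. The matrix $\bar\Xi=\mathbb E[\Xi\mid\mathcal A_t]$ is invariant, because the Gaussian law and $\mathcal A_t$ are invariant and the flow is equivariant. A union bound over $1/4$-nets of size $e^{O(K)}$, or over coordinate vectors, finishes the proof. ∎

Since $\|G\|\le1+\|N\|$, the event $\mathcal A_t$ holds for a suitable $C_0$ whenever $\mathcal I=O(1)$ and $|\theta|\gtrsim\sqrt K$. In that case $\theta$ and $\hat\theta$ differ by a scalar factor of order one.

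The correct-class entries $\nu_x=N_{c(x)x}$ require a finer estimate. With the default clock they sum to zero. Define $\tilde Z_{cx}=Z_{cx}+z_x/k$ for $c\ne c(x)$ and $\tilde Z_{c(x)x}=0$, so that the columns of $\tilde Z$ sum to zero. Let $\pi_x$ be the softmax of column $x$ of $m\tilde Z$ over the wrong classes, and let $\pi_x^0$ be uniform on those classes. Then $N=N^\nu+N^\pi$, with columns
$$N^\nu_x=\nu_x(Y_x-\pi_x),\qquad N^\pi_x=-\frac{k}{K\sqrt n}(\pi_x-\pi_x^0).$$
Also,
$$rG_{c(x)x}=\big(1+e^{mz_xK/k}/\Sigma_x\big)^{-1},\qquad\Sigma_x=\sum_{c\ne c(x)}e^{m\tilde Z_{cx}}.\tag{8}$$
Let $\bar v$ be the average of all $v_x$. With $c=c(x)$, put
$$\chi=\operatorname{osc}\log\Sigma_x,\qquad\varphi_x=-u_c\cdot\bar v-(\Gamma\theta)_c\cdot(\Gamma\theta)_x+(N^\pi VV^T+UU^TN^\pi)_{cx}.$$

**Lemma 2.** *Suppose that on $[s_0,s]$ the cross-class entries of $\theta\theta^T$ are $O(\omega)$ and $m\omega=o(1)$. Suppose also that, within each class,*
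$$|u_c|^2=\alpha+o(1),\qquad v_x\cdot v_{x'}=\alpha/n+\alpha_1(1_{x=x'}-1/n)+o(1),$$
*where $\alpha\asymp1$ and $\alpha_1\in[0,\alpha]$ depend only on time. Then*
$$\int_{s_0}^s\operatorname{osc}\nu\lesssim\operatorname{osc}z(s_0)+\int_{s_0}^s(\chi+\operatorname{osc}\varphi).$$

*Proof.* Write $\bar z_c,\bar\nu_c,\bar v_c$ for class averages. For $c=c(x)$ we have
$$(\Gamma\theta)_x=v_x-u_c/\sqrt n,\qquad(\Gamma\theta)_c/\sqrt n+(\Gamma\theta)_x=v_x-\bar v_c+\bar v.$$
Substitute these into $D_{cx}=-(\Gamma\theta)_c\cdot v_x-u_c\cdot(\Gamma\theta)_x$. Since $\pi_x$ has entries $O(1/K)$, equation (6) becomes
$$z_x'=-(z_x-\bar z_c)+(\alpha+\alpha_1)\nu_x+(\alpha-\alpha_1)\bar\nu_c+\varphi_x+o(\operatorname{osc}\nu).$$

Let $x$ maximize $z$ and let $x'$ minimize it. By (8), up to errors $O(\chi(1+\operatorname{osc}\nu))$, the entry $\nu_x$ is minimal and $\nu_{x'}$ is maximal. Up to the same errors,
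$$\nu_x-\nu_{x'}=-\operatorname{osc}\nu,\qquad\bar\nu_{c(x)}-\bar\nu_{c(x')}\le(1-2/n)\operatorname{osc}\nu.$$
The term $-(z_x-\bar z_c)$ is nonpositive at the maximum and nonnegative at the minimum. Since $\chi=o(1)$, we obtain almost everywhere
$$(\operatorname{osc}z)'\le-(\alpha/n)\operatorname{osc}\nu+O(\chi)+\operatorname{osc}\varphi.$$
Integrating proves the lemma. ∎

### 5.3 Proof of Theorem 1

Fix a bound on $\tau$ and a large constant $C_1$. Stop the flow if $\mathcal I=C_1$, $\bar a=1/C_1$ or $m=\ell^2$. We work up to this stopping time and show at the end that it is not reached. The notation $\tilde O$ hides powers of $\ell$.

**Step 1: Concentration.** Apply Lemma 1 to
$$\theta\theta^T,\qquad Z^TZ,\qquad(\Pi Z)VV^T+UU^T(\Pi Z),$$
on a grid in $t$ of spacing $K^{-5}$. Since $|d\theta/dt|\lesssim K$, the conclusions extend to all times. Each of these matrices is invariant up to entrywise errors $O(\omega)$.

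As $\|\theta\|\lesssim1$, the cross-class entries in each block of $\theta\theta^T$ have average $O(1/K)$. They are therefore all $O(\omega)$. We also have $\operatorname{osc}z\lesssim\omega$. Equations (8) and (7) now give
$$\|N\|=\tilde O(K^{-1/2}),\qquad\|\Gamma\theta\|\lesssim e^{-s}+\tilde O(K^{-1/2}).\tag{9}$$

**Step 2: The scale of the logits.** Let $\bar z=\langle G_*,Z\rangle/(K\sqrt n)$ be the average of the $z_x$. For $s\le\ell$, (7) and (9) give $\bar z=(1-e^{-4s})/\sqrt n+o(1)$. For $s\ge\ell$, they give $\bar z=\bar a/\sqrt n+\tilde O(K^{-1/2})$. Hence $\bar z\asymp1$ for $s\ge1$. Since $\Gamma^2\succeq\Gamma$,
$$\bar z'=\frac{\langle\theta,(\Gamma^2-\Gamma)\theta\rangle}{K\sqrt n}+O(\|N\|)\in[-o(1),O(1)].$$
For $\zeta=m\bar z$, equation (8) and the definition of $m$ give
$$r=\frac{(1+o(1))\sqrt n}{1+e^\zeta/K},\qquad\frac{d\log\zeta}{dt}=2(r-\lambda)+r\frac{\bar z'}{\bar z}\quad(s\ge1).$$

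The formula for $r$ also holds for $s\le1$, so the clock reaches $s=1$ in time $O(1)$, with $\zeta\asymp1$. For a large constant $C$, $\log\zeta$ then increases at a rate bounded below while $\zeta\le\ell-C$, and decreases while $\zeta\ge\ell+C$. After time $O(\log\ell)$ we therefore have
$$\zeta=\ell+O(1),\qquad m\asymp\ell,\qquad s=\lambda t+O(\log\ell).\tag{10}$$

**Step 3: Linearizing the wrong-class softmax.** On wrong classes, Taylor expansion gives
$$k\pi_{cx}-1=m\tilde Z_{cx}+\frac{m^2}2\Big(\tilde Z_{cx}^2-\frac1k\sum_{c'}\tilde Z_{c'x}^2\Big)+O(m^3\omega^3).$$
Apply Lemma 1 to the entrywise map $\min(\tilde Z^2,C\omega^2)$. It is $O(\omega)$-Lipschitz, and the truncation is inactive by Step 1. Thus $\tilde Z\odot\tilde Z$ is a multiple of $1_K1_{Kn}^T-Y$, up to operator norm $O(\omega)$. Subtracting the column means over wrong classes removes this multiple, and is a bounded operation in operator norm. Since $\|\tilde Z-\Pi Z\|\lesssim\operatorname{osc}z$, we get
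$$\Big\|N^\pi+\frac m{K\sqrt n}\Pi Z\Big\|=\tilde O(K^{-3/2}).\tag{11}$$

Next, $\sum_c\tilde Z_{cx}^2=(Z^TZ)_{xx}-z_x^2K/k$ has oscillation $O(\omega)$. Hence $\chi=\tilde O(K^{-3/2})$. We also have $|\bar v|\lesssim\|\Gamma\theta\|/\sqrt K$. Step 1 and (11) therefore give, for $s\ge\ell$,
$$\operatorname{osc}\varphi\le\tilde O(K^{-1/2})\|\Gamma\theta\|+\tilde O(K^{-3/2}).$$
By (7), $\int\|\Gamma\theta\|=O(1)$, and by (10) the time interval has length $O(K)$. By (9), Lemma 2 applies from $s_0=\ell$ with $\alpha=\bar a$ and $\alpha_1=0$. It gives $\int\|N^\nu\|=\tilde O(K^{-1/2})$. Using (9) on $[0,\ell]$, we conclude that
$$\int\Big\|N+\frac m{K\sqrt n}\Pi Z\Big\|\,ds=\tilde O(K^{-1/2}).\tag{12}$$

**Step 4: Solving the limit equation.** Let $B=AA^T/\bar a$. From $s=\ell$ onward, use the time $\tilde\tau$ defined by $d\tilde\tau/ds=2m\bar a/(K\sqrt n)$. By (10), $\tilde\tau=\tau+O(1/\ell)$.

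Since $\|Z-AA^TJ^T\|\lesssim\|\Gamma\theta\|$, equations (5) and (12) yield
$$\frac{dB}{d\tilde\tau}=\frac{\operatorname{tr}B^2}kB-B^2,\qquad\frac{d\log\bar a}{d\tilde\tau}=1-\frac{\operatorname{tr}B^2}k,$$
up to errors of integrated operator norm $\tilde O(K^{-1/2})$. The initial value of $B$ is $\mathcal W+\tilde O(K^{-1/2})$.

Put $f(y)=\frac1k\operatorname{tr}[\mathcal W(I+y\mathcal W)^{-1}]$. Differentiation shows that $\mathcal W(I+y\mathcal W)^{-1}/f(y)$ solves the first equation when $f(y)\,dy/d\tilde\tau=1$. This integrates to $\frac1k\log\det(I+y\mathcal W)=\tilde\tau$. The solution has norm at most $\|\mathcal W\|$ and speed $O(\eta)$. The vector field is Lipschitz in operator norm on bounded sets. Grönwall's inequality therefore bounds the distance from $B$ to the matrix in (2) by
$$\tilde O(K^{-1/2})+O(\eta/\ell)=o(\eta).$$

It follows that $\|B\|$, $|\log\bar a|$ and $\mathcal I\le\frac12\int\|B-S\|\,d\tilde\tau+o(1)$ are bounded independently of $C_1$. Together with (10), this rules out stopping once $C_1$ is large. Finally, $t\ge\ell^2$ implies $s\ge\ell$. By (9), $U$ and $G_*V$ then equal $A+\tilde O(K^{-1/2})$, and $\|V-JU\|=\tilde O(K^{-1/2})$. This proves all the assertions. ∎

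### 5.4 Proof of Theorem 2

Now $\lambda=0$, and we write $T=1/m\asymp e^{-2s}$. The wrong-class logits eventually become large, so the softmax cannot be expanded. We first follow the flow until shortly before this happens. We then control $\mathcal I$ through dissipation and concentration, and finally identify the limit from three inequalities.

**Lemma 3.** *There is a time $s_1$ with $T(s_1)\asymp\ell^4/\sqrt d$ such that:*

1. *$\mathcal I(s_1)\lesssim\ell^{-7/2}$.*
2. *At $s_1$, all $z_x$ and all margins equal $(1+o(1))/\sqrt n$ and lie within $O(T)$ of one another. Also $|\Gamma\theta|^2\lesssim KT$.*
3. *At $s_1$, the off-diagonal part of $AA^T$ is $(\xi_{cc'}/\sqrt d)$, up to Frobenius norm $o(R)$. For $s\le s_1$, we have $\Delta\ge(1-o(1))\eta$.*

*Moreover, $V^\perp=(I-JJ^T)V$ satisfies $|V^\perp|^2\lesssim KT$ at all times.*

*Proof.* Two features of one class follow the gradient flow of the same time-dependent convex function. Their distance cannot increase, which proves the last assertion.

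Let $[B]$ be the largest absolute same-class entry of $B$ plus $K$ times its largest absolute cross-class entry. Up to constants, this norm is submultiplicative and dominates the operator norm and the absolute row and column sums. The spectral projections of $\Gamma$ are quadratic polynomials in $\Gamma$. Hence $[e^{-s\Gamma}]\lesssim1$ and $[\Gamma e^{-s\Gamma}]\lesssim e^{-s}$.

Put $I(s)=\int_0^s[N]$ and $j(s)=\int_0^se^{-(s-s')}[N(s')]\,ds'$. Then $j\le I$ and $\int_0^s j\le I(s)$. Work while $I\le1/\ell$ and $m\le\sqrt d/\ell^4$.

Write $\theta=\Lambda\theta(0)$, where $\Lambda'=(-\Gamma+M(N))\Lambda$. Duhamel's formula gives
$$[\Lambda-e^{-s\Gamma}]\lesssim I,\qquad[\Gamma(\Lambda-e^{-s\Gamma})]\lesssim j.$$
The matrix $\theta(0)\theta(0)^T$ is twice the identity up to entrywise errors $O(\omega)$. Consequently:

- $\theta^\circ\theta^{\circ T}=2e^{-2s\Gamma}+O(\omega)$ entrywise;
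- $\theta\theta^T-\theta^\circ\theta^{\circ T}$ has same-class entries $O(I)$ and cross-class entries $O(I\omega)$;
- the rows of $\Gamma\theta^\circ$ have norm $O(e^{-s})$, and those of $\Gamma(\theta-\theta^\circ)$ have norm $O(j)$.

Lemma 2 thus applies with $\alpha=1+e^{-4s}$ and $\alpha_1=2e^{-2s}$. We have $\chi+[N^\pi]\lesssim m\omega$ and $\operatorname{osc}\varphi\lesssim m\omega+e^{-s}I+Ij$. Since $[N^\nu]\lesssim\operatorname{osc}\nu$,
$$I(s)\lesssim m(s)\omega+\int_0^se^{-s'}I(s')\,ds'+I(s)^2.$$
Absorbing the last term and applying Grönwall's inequality gives $I\lesssim m\omega\le\ell^{-7/2}$. So these estimates hold until $m=\sqrt d/\ell^4$.

Choose $s_1$ in the last unit interval with $[N(s_1)]=o(1)$. There $z_x=(1+o(1))/\sqrt n$, and all $G_{c(x)x}$ agree up to a factor $1+o(1)$. Equation (8) forces $\operatorname{osc}z\lesssim T$. The wrong-class entries of $Z$ are $O(\omega)=O(T)$, which gives the assertion about margins.

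To bound $|\Gamma\theta|$, put $Q=U-G_*V$ and $b=|Q|+\sqrt{Kn}\,|\bar v|$. Then $|\Gamma\theta|\lesssim b+|V^\perp|$, and
$$Q'=-2Q+NV-G_*N^TU,\qquad\bar v'=-\bar v+U^TN1_{Kn}/(Kn).$$
The cross-class part of $N$ has Frobenius norm $O([N])$. If $N_0$ is the same-class part, row $c$ of $N_0V-J^TN_0^TU$ equals $\sum_{c(x)=c}\nu_x(\Gamma\theta)_x$. Also, $G_*-J^T$ has rank one. Thus
$$b'\le-b+C[N]\big(1+b+\sqrt Ke^{-s}\big),$$
and so $b\lesssim1+\sqrt Ke^{-s}$. This proves (2) of the lemma, since $KT(s_1)\ge1$.

Finally, the computation for $\theta\theta^T$ applies equally to $AA^T$. The off-diagonal entries of $AA^T$ and $UU^T$ thus differ from their values along $\theta^\circ$ by $O(I\omega)=o(d^{-1/2})$. Along $\theta^\circ$, we have $A=SX/\sqrt d$ and $U=S(X+e^{-2s}X')/\sqrt d$, where $X'$ is an independent copy of $X$. Centering changes these Gram matrices by Frobenius norm $O(1)=o(R)$.

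The Gaussian estimates now give the third claim. They hold uniformly in $s$, because the trace and the sum of squared off-diagonal entries are polynomials of bounded degree in $e^{-2s}$. ∎

**Dissipation.** Define the smoothed margin $F=-\log(e^{\mathcal L}-1)$. Expanding the product shows that $e^{\mathcal L}-1$ is a sum of exponentials of linear forms in the logits. Hence $F$ is concave and is at most the smallest margin of its argument. Moreover, $\langle\nabla F(B),B\rangle-F(B)\ge0$, since this is the entropy of the corresponding Gibbs weights.

From $s_1$ onward, use the clock $r=(1-e^{-\mathcal L})/\kappa$. Then $G=\kappa\nabla F(Z/T)$. Since $1-e^{-\mathcal L}\le\mu\le\mathcal L$, we have $\langle N,G_*\rangle=O(K\mathcal L)=O(e^{-\sqrt K})$. We absorb this quantity in the errors below. Put
$$g=\tfrac12|\theta|^2-\kappa TF(Z/T),\qquad\mathcal H=2\big(\langle G,Z\rangle-\kappa TF(Z/T)\big)\ge0.$$
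Differentiation gives $\theta'=-\nabla_\theta g$. Since the smallest margin is at most the average margin,
$$g'=-|\theta'|^2-\mathcal H,\qquad g\ge\tfrac12|\theta|^2-\langle G_*,Z\rangle=\tfrac12\langle\theta,\Gamma\theta\rangle\ge0.\tag{13}$$
At $s_1$, $TF$ is within $O(T\ell)$ of the smallest margin. Lemma 3 therefore gives
$$g_1:=g(s_1)\lesssim KT(s_1)\ell\lesssim R\ell^5.$$

The next lemma says that the velocity is close to its average over short intervals.

**Lemma 4.** *Suppose $\sigma>s_1$ and $\mathcal I(\sigma)\le1$. For $0<h<\sigma-s_1$, put $\vartheta(s)=\theta(s+h)-\theta(s)$. Then*
$$\int_{s_1}^{\sigma-h}(s-s_1)\,|\theta'(s)-\vartheta(s)/h|^2\,ds\lesssim hg_1.$$

*Proof.* The function $(Z,T)\mapsto-\kappa TF(Z/T)$ is jointly convex, with gradient $(-G,\mathcal H/(2T))$. We also have $I-M(G)\succeq-\|N\|$ and $T(s)-T(s+h)\le2hT(s)$. Expanding $Z$ exactly to second order in $\vartheta$ gives
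$$g(s+h)-g(s)\ge-\langle\theta'(s),\vartheta\rangle-\tfrac12\|N(s)\||\vartheta|^2-h\mathcal H(s).$$
Put $p=|\theta'|^2+2\mathcal H$, so that $\int p\le2g_1$. Jensen's inequality, the last display and (13) yield
$$\Big|\theta'(s)-\frac\vartheta h\Big|^2\le\frac1h\int_s^{s+h}|\theta'(s')-\theta'(s)|^2ds'\le p(s)-\frac1h\int_s^{s+h}p+\|N(s)\|\frac{|\vartheta|^2}h.\tag{14}$$

Divide by $h$ and let $h\to0$ to obtain $p'\le2\|N\|p$. Thus $p$ is nonincreasing on $(s_1,\sigma]$ up to a constant factor. It follows that $(s-s_1)p(s)\lesssim g_1$ and $|\vartheta|^2/h\lesssim hp(s)$.

Now multiply (14) by $s-s_1$ and integrate. The last term contributes $O(hg_1)$. After a shift of the integration variable, the other two contribute at most $h\int p\le2hg_1$. ∎

Fix $C_2$ and put $s_2=C_2R$.

**Lemma 5.** *We have $\mathcal I(s_2)\le\ell^{-3}$. Moreover, $\log\log t=2s+O(1)$ on $[s_1+1,s_2]$.*

*Proof.* Let $\sigma\le s_2$ be maximal with $\mathcal I(\sigma)\le\ell^{-3}$. On $[s_1,\sigma]$, equation (7) gives, in operator norm,
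$$\theta=\binom{A(0)}{JA(0)}+O(\ell^{-3}),\qquad A(0)A(0)^T=S+O(\eta).\tag{15}$$
In particular, $F=m(|\theta|^2/2-g)/\kappa\asymp e^{2s}$.

Since $1-e^{-\mathcal L}=(1+e^F)^{-1}$, both clocks satisfy
$$\frac{\kappa(1+e^F)}{Kn}\le\frac{dt}{ds}\le\kappa(1+e^F).$$
As $F$ increases along the flow, this gives $\log\log t=2s+O(1)$ on $[s_1+1,\sigma]$. It also gives $ds/d\log t\le Kns$ on $[0,\sigma]$.

Apply the operator norm part of Lemma 1 to $\Pi Z$ and $\Pi D$, at the deterministic times $t_j=\exp(jK^{-6})\le\exp\exp(3s_2)$, $j\ge0$. There are $e^{o(K)}$ such times. Since $|\theta'|\lesssim K$, the variable $\theta$ moves by $O(K^{-3})$ between consecutive ones. An invariant $K\times Kn$ matrix with zero column sums is a multiple of $G_*$, so both invariant means vanish. Hence
$$\|\Pi Z\|+\|\Pi D\|\lesssim\eta\quad\text{on }[s_1,\sigma].\tag{16}$$

By (6) and (15),
$$\Pi Z'=N(I+G_*^TG_*)+O(\ell^{-3}\|N\|+\eta).$$
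As $G_*^TG_*$ is a projection, it follows that $\|N\|\lesssim\|\Pi Z'\|+\eta$. Compare $Z'$ with $(Z(s+h)-Z(s))/h$ and use (16). For $h\le1$ and $s\le\sigma-h$, we obtain
$$\|N\|\lesssim\eta/h+|\theta'-\vartheta/h|+|\vartheta|^2/h.$$
Within distance $h$ of $s_1$ or $\sigma$, use instead $\|N\|\lesssim|\theta'|+\eta$.

Take $h=\eta^{2/3}R^{1/3}$. Lemma 4, (13) and Cauchy–Schwarz give
$$\int_{s_1}^\sigma\|N\|\lesssim\frac{\eta R}h+\sqrt{hg_1\ell}+hg_1=\tilde O\big((\eta R^2)^{1/3}\big).$$
The assumption on $d$ gives $\eta R^2=K^{5/2}d^{-3/2}\le K^{-3\delta/2}$. Thus $\mathcal I(\sigma)\lesssim\ell^{-7/2}$, and so $\sigma=s_2$. ∎

We identify the limit by the following observation. If numbers with mean zero rise at speed at most one, any ceiling above them can descend only so fast. We write $\operatorname{av}$ for the average over a finite index set.

**Lemma 6.** *Let $\xi_j$, $e_j(\tau)$ and $\gamma(\tau)\ge0$ satisfy $\operatorname{av}e=0$. Suppose that, for each fixed $q$ and uniformly on compact subsets of $\tau>0$,*
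$$\operatorname{av}(e1_{\xi\le q})\le\mathbb E[(\xi+\tau)1_{\xi\le q}]+o(1),\qquad\operatorname{av}(e1_{\xi>q})\le(\mathbb P(\xi>q)+o(1))\gamma+o(1).$$
*Then $2\int_\tau^{\tau'}\gamma\ge\rho(\tau)^2-\rho(\tau')^2-o(1)$, uniformly for bounded $0\le\tau\le\tau'$.*

*Proof.* Fix $\tau_0$ and put $q=q(\tau_0)$. Since $\mathbb Ee_{\tau_0}(\xi)=0$,
$$\mathbb E[(\xi+\tau_0)1_{\xi\le q}]=-(q+\tau_0)\mathbb P(\xi>q).$$
Adding the two hypotheses gives $\gamma(\tau)\ge q(\tau_0)+\tau_0-o(1)$ on compact subsets of $(0,\tau_0]$. Take Riemann sums and use (3) and $\gamma\ge0$. ∎

**Identifying the trajectory.** Work on $[s_1,s_2]$. Put $E=AA^T-\bar aS$ and $\bar N=NJ$. By (13), replacing $\theta$ by its projection onto the kernel of $\Gamma$ changes any block of $\theta\theta^T$ by Frobenius norm $O(\sqrt{g_1})=o(R)$. In particular,
$$|Z-AA^TJ^T|\lesssim\sqrt{g_1}.\tag{17}$$
Since $\bar a=1+o(1)$, it suffices to determine $E$ up to $o(R)$.

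By Lemma 3 and (17), the diagonal of $E(s_1)$ has norm $O(\sqrt{g_1}+\sqrt K\,T(s_1))=o(R)$. Hence $|E(s_1)|=(1+o(1))R$.

The matrix $NG_*^T-\bar N$ has rank at most one. Equations (5) and (15) therefore give
$$E'=\bar N+\bar N^T+\mathcal R,\qquad|\mathcal R|\lesssim\ell^{-3}|N|+\|N\|+e^{-\sqrt K}.\tag{18}$$
The off-diagonal entries of $\bar N=GJ-S$ are at most $1/K$, because wrong-class entries of $G$ are nonpositive. This implies $|\bar N|\le|\bar N+\bar N^T|+1$.

Next, the equation $(V^\perp)'=-V^\perp+(I-JJ^T)N^TU$ and (15) give $|N(I-JJ^T)|\lesssim|\theta'|+|V^\perp|$. Combining these bounds with (18) and $|E'|\lesssim|\theta'|$, we get $|N|\lesssim1+|\theta'|+|V^\perp|+\|N\|$. Thus
$$\int|N|\lesssim R+\sqrt{Rg_1}\lesssim R\ell^{5/2},\qquad\int|\mathcal R|=o(R).\tag{19}$$

Put $\tau=2(s-s_1)/R$ and $e_{cc'}=\sqrt d\,E_{cc'}$, and average over pairs $c\ne c'$. We have $\operatorname{av}e=0$, because $E1_K=0$ and $\operatorname{tr}E=0$. Let $\underline z\ge TF>0$ be the smallest margin, and put
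$$\gamma=(\langle G_*,Z\rangle-\kappa\underline z)/R\ge0.$$
We now derive the three inequalities.

*(i) Entries rise at speed at most one.* By Lemma 3, (18), (19) and $\bar N_{cc'}\le1/K$,
$$e_{cc'}(\tau)\le\xi_{cc'}+\tau+\mathrm{err}_{cc'},\qquad\operatorname{av}(\mathrm{err}^2)=o(1).$$

*(ii) The margin deficit $\gamma$ acts as a ceiling.* The average margin of sample $x$ is $z_xK/k$, so $b_x=z_x-\underline z\,k/K$ is nonnegative. We have $\sum_xb_x=\sqrt n\,R\gamma$, and $Z_{cx}\le z_x-\underline z\le b_x$ for $c\neq c(x)$. Each row of $\xi$ has $(\mathbb P(\xi>q)+o(1))K$ entries above $q$. Summing over those entries and using (17) gives
$$\operatorname{av}(e1_{\xi>q})\le(\mathbb P(\xi>q)+o(1))\gamma+o(1).$$

*(iii) The margin deficit reduces the distance to NC.* Since $TF\le\underline z$, we have $\langle N,Z\rangle\le-R\gamma+\mathcal H/2$. By (17) and (18),
$$(|E|^2)'\le-4R\gamma+2\mathcal H+O\big(|N|\sqrt{g_1}+|\mathcal R||E|+e^{-\sqrt K}\big).$$
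Integrate, using (13) and (19). This first gives $\sup|E|\lesssim R$, and then
$$|E|^2/R^2\le1-2\int_0^\tau\gamma+o(1).$$

By (i) and (ii), Lemma 6 applies. Combined with (iii), it gives $|E|^2/R^2\le\rho(\tau)^2+o(1)$.

For the matching lower bound, let $\tau\le\tau_0$ and $q=q(\tau_0)$. Write $e_{\tau_0}(\xi)=q+\tau_0-(q-\xi)_+$. Then $\operatorname{av}e=0$ and (i) give
$$\operatorname{av}\big(e\,e_{\tau_0}(\xi)\big)\ge-\mathbb E[(q-\xi)_+(\xi+\tau_0)]-o(1)=\rho(\tau_0)^2-o(1).\tag{20}$$
This is uniform for $\tau_0$ in compact subsets of $(0,\infty)$. Taking $\tau_0=\tau$ and expanding the square,
$$|E-E_\tau|^2/R^2\le\rho(\tau)^2-2\rho(\tau)^2+\rho(\tau)^2+o(1)=o(1).$$
By Lemma 5 and $s_1=O(\ell)$, we have $\tau=R^{-1}\log\log t+o(1)$. Since $e_\tau$ is continuous in $\tau$ and $C_2$ was arbitrary, this proves the trajectory statement.

Finally, (20) and Cauchy–Schwarz give $\Delta\ge(\rho(\tau_0)-o(1))\eta$ for all $0\le\tau\le\tau_0$. Lemma 3 covers the times before $s_1$. Since $\rho$ is continuous and strictly decreasing, the formula for $t_\beta$ follows. ∎

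## 6 Related Work

**Neural Collapse.** The closest work is [7], discussed above. Its sequel [9] extends the Hadamard reduction to deep models and studies the early effect of random initialization. Landscape analyses [4, 5] identify NC as the optimum but do not describe the trajectory. Min et al. [10] prove NC under gradient flow for shallow ReLU networks on orthogonally separable data. Zhao et al. [11] find experimentally that weight decay is needed to observe NC within practical training times. Theorems 1 and 2 quantify such a separation in the UFM.

**Implicit Bias.** For linear predictors, convergence to the max-margin direction occurs on the scale of $\log t$ [12]. For homogeneous networks, [13, 14] establish convergence in direction to KKT points. Identity (13) is a form of the smoothed-margin monotonicity of Lyu and Li [13], and concave smoothed margins were used by Ji and Telgarsky [15]. Inequality (iii) is an approximate counterpart of the KL identity of [7]. Lemma 4 adapts the monotonicity of speed and the time regularity known for convex gradient flows [16, 17].

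**Exact Dynamics.** The solutions of [6] concern squared loss. The linear flow $\theta^\circ$ appears in [7, Theorem 8] and in the study of the unhinged loss [18]. Benhaim et al. [19] obtain large-vocabulary CE trajectories for a convex bigram model started from uniform predictions. Step 3 in the proof of Theorem 1 follows the idea of El Karoui's linearization of random kernel matrices [20], here maintained along a training trajectory.

## 7 Conclusion

With many classes, CE gradient flow from Gaussian initialization has closed-form limits. Weight decay equalizes the eigenvalues of the Gram matrix in time of order $K/\log K$. The implicit bias equalizes its entries, in time doubly exponential in $K/\sqrt d$.

Our theorems cover bounded ranges of rescaled time as $K\to\infty$, and do not address $t\to\infty$ at fixed $K$. The restriction $d\ge K^{5/3+\delta}$ in Theorem 2 comes from Lemma 5. Theorem 3 suggests that the water-filling law persists down to nearly linear width, but we have not proved this for Gaussian initialization.

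## A Proof of Theorem 3

We have $\Phi_01_k=-1_k$ and $\Phi_0^2=KI-1_k1_k^T$. Thus $\Phi_0/\sqrt K$ is an isometry of the mean-zero vectors. In this proof a bar denotes the mean of a vector's entries.

Let $b$ be the geometric mean of the $a_i$. Put
$$x=a/b,\qquad\tau=R^{-1}\log(b/b(0)),\qquad e=\Phi_0(x-\bar x1_k)/R,\qquad L=\Phi_0\log x/R.$$
Then $(\Psi a)_j=b(K\bar x-Re_j)$. Let $\pi$ be the probability vector with $\pi_j\propto\exp(bRe_j)$. Put $\gamma=\pi\cdot e$, which is nonnegative because $e$ has mean zero. Equation (4) gives
$$\frac{d\log x}{d\tau}=-\frac{kR}K\Phi_0(\pi-1_k/k),\qquad\frac{dL_j}{d\tau}=1-k\pi_j\le1.$$

Put $\psi_i=x_i-1-\log x_i\ge0$ and $\mathcal V=\sum_i\psi_i=\sum_i(x_i-1)$. The KL divergence in the theorem equals $\log(1+\mathcal V/k)$. The Lyapunov identity of [7] takes the form
$$\frac{d\mathcal V}{d\tau}=-\frac kKR^2\gamma,\qquad\mathcal V(0)=(1+o(1))R^2/2.\tag{21}$$

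We check the hypotheses of Lemma 6. By the isometry, we may realize $L(0)$ as $\xi-\bar\xi1_k$, with $\xi_j$ independent standard Gaussians. Fix $q$ and let $f_j=1_{\xi_j\le q}$. Hoeffding's inequality gives $\|\Phi_0(f-\bar f1_k)\|_\infty\lesssim\sqrt{K\ell}$. Since $e-L=\Phi_0(\psi-\bar\psi1_k)/R$ and $\mathcal V\le\mathcal V(0)$,
$$|\operatorname{av}(f(e-L))|\lesssim\frac{\sqrt{K\ell}\,\mathcal V}{KR}\lesssim\eta\sqrt\ell=o(1).$$
Together with $L_j(\tau)\le L_j(0)+\tau$, this is the first hypothesis.

The entropy of $\pi$ is at most $\log k$, so $\gamma\ge\max_je_j-\log k/(bR)$. Since $b=(1+o(1))e^{R\tau}/K$ and $R\ge K^\delta$, the second hypothesis follows.

Lemma 6 and (21) give $2\mathcal V(\tau)/R^2\le\rho(\tau)^2+o(1)$. Since $\mathcal V(\tau')\ge0$, they also give
$$2\mathcal V(\tau)/R^2\ge\rho(\tau)^2-\rho(\tau')^2-o(1)$$
for every fixed $\tau'>\tau$. Letting $\tau'\to\infty$ identifies the limit, locally uniformly in $\tau$.

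It remains to convert time. Pinsker's inequality gives $R|e_j|\le\|x-\bar x1_k\|_1=o(K)$. Hence every $(\Psi a)_j$ equals $(1+o(1))e^{R\tau}$. Since
$$\frac{dt}{d\tau}=\frac{kR}K\Big(1+\frac1{1_k^Te^{-\Psi a}}\Big),$$
we obtain $\log\log t=R\tau+O(1)$ on compact subsets of $\tau>0$. This proves the theorem. ∎
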